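\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\ }

\begin{document}

\title{Which Penalties Make Orthogonalized Synthetic Controls Asymptotically Normal?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Orthogonalized Synthetic Control Estimator of Fry (2025) uses a penalty to choose among the many control weights that fit the pre-treatment moments. We ask which penalties yield a centered normal limit for every configuration of the factor loadings. For a broad class of separable penalties we give a necessary and sufficient condition, which depends on the penalty through one explicit index. With $J$ controls, the index is $J-1$ for ridge and for empirical likelihood, and it takes its minimum value $\log J$ only at entropy. With $n$ time periods, ridge requires $J=o(\sqrt n)$, while entropy allows $\log J=o(\sqrt n)$. No other way of computing balancing weights from the pre-treatment data allows more. Sparsity does not rescue ridge: in an example with a single relevant control, its $t$-test rejects a true null with probability tending to one. Adding a vanishing multiple of entropy to the ridge penalty restores the test and keeps the variance that ridge was meant to achieve.
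\end{abstract}

\section{Introduction}

The Synthetic Control Estimator (SCE) of Abadie and Gardeazabal (2003) and Abadie, Diamond and Hainmueller (2010) compares a treated unit with a convex combination of control units. When there are many controls, many combinations fit equally well, and this complicates inference on the average treatment effect on the treated (ATT). Fry (2025) proposes a two-step solution. First, minimize a penalty over the weights that satisfy a set of instrumental variable moment conditions up to a tolerance $\lambda$. Second, insert these weights into a moment condition that is Neyman orthogonal with respect to them. The penalty is there to single out one point of the identified set. Fry recommends the ridge penalty $\|\delta\|_2^2$ because it bounds the variance, and assumes that the selected point is sparse.

This paper asks whether the choice of penalty also determines whether the estimator is centered. Orthogonalization removes the error from failing to match the factor loadings. But it does so by adding the weighted pre-treatment shocks to the estimate, and the weights were fitted to those same shocks. How strongly the weights respond to the shocks depends on the penalty.

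We answer the question for penalties $\sum_j\psi(\delta_j)$ under a mild regularity condition. With $J$ controls, define
\begin{equation}\label{eq:index}
\cI_J(\psi)=\frac{\psi'(1)-\psi'(1/J)}{\min_{1/J\le x\le 1}x\psi''(x)} .
\end{equation}
Let $n$ be the smaller of the numbers of pre- and post-treatment periods. Suppose the treated unit lies at depth at least $r\ge0$ in the convex hull of the controls. For tolerances in the range that Fry considers, we show that the estimator has a centered normal limit for all such loadings \emph{if and only if}
\[
\cI_J(\psi)=o\big(\sqrt n\,(\lambda+r)\big).
\]
Sufficiency needs no sparsity, no sample splitting and no independence across units. When the condition fails, the estimator has an asymptotic median bias in a one-factor model with independent Gaussian shocks, so no choice of standard error repairs the test.

The index is $J-1$ for ridge and $\log J$ for entropy, and no penalty has a smaller index than entropy. We also prove a lower bound for arbitrary weights computed from the pre-treatment data, which shows that entropy accommodates as many controls as any weights can. The failure of ridge persists under sparsity. We give an example that meets the conditions of Corollary 4.1 in Fry (2025) and in which the $t$-statistic diverges. A small change to the penalty restores the conclusion of that corollary, without sparsity and for a wider range of $J$.

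Several papers give sufficient conditions for inference with many controls. Arkhangelsky et al.\ (2021) need weights whose Euclidean norm is small. Hirshberg (2021) approximates ridge-regularized least squares weights by nonrandom oracle weights, with exponentially many controls, and obtains normality when the oracle's bias and the approximation error are negligible. Chernozhukov, W\"uthrich and Zhu (2018) break the dependence between weights and shocks by cross-fitting. Entropy balancing is due to Hainmueller (2012), and Arkhangelsky and Hirshberg (2023) prove normality of an entropy-regularized SCE with many randomly sampled treated units. Closest to our program is that of Liao, Shi and Zheng (2025), who minimize a convex dispersion measure under relaxed balance constraints. They show that the weights converge when the controls form latent groups of comparable size, and they use cross-fitting for inference. We are not aware of an earlier necessary and sufficient condition on the penalty.

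Selecting a non-unique nuisance parameter inside an orthogonal moment also appears in Zhang et al.\ (2023) and Bennett et al.\ (2023). Chen, Syrgkanis and Austern (2022) show that stability can replace sample splitting. Our proofs borrow three further ideas. The first is to bound selection bias by relative entropy (Russo and Zou, 2016), which we do through a weighted Pinsker inequality of the kind studied by Bolley and Villani (2005). The second is from mirror descent, where the ratio of a regularizer's range to its curvature favors entropy on the simplex (Beck and Teboulle, 2003). The index \eqref{eq:index} is a ratio of this type. The third is to compute selection bias under a prior (Efron, 2011). The bias itself is a form of regression to the mean, which Illenberger, Small and Shaw (2020) discuss for the traditional SCE.

Section \ref{s:model} describes the model and the orthogonalization. Section \ref{s:pen} characterizes the valid penalties and gives the lower bound for arbitrary weights. Section \ref{s:inf} treats the fixed-smoothing $t$-test, the modified penalty and the sparse example. Section \ref{s:conn} discusses scope and related methods. Proofs are in Appendix A.

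\section{Model and Orthogonalization}\label{s:model}

\subsection{The Orthogonalized Estimator}

Unit $0$ is treated and the units in $\cJ=\{1,\dots,J\}$, $J\ge2$, are controls. There are $T_0$ pre-treatment periods $\mathcal T_0$ and $T_1$ post-treatment periods $\mathcal T_1$, and $n=\min\{T_0,T_1\}\to\infty$. Outcomes follow the factor model
\[
Y_{it}=\beta_t\,1\{i=0,\ t\in\mathcal T_1\}+f_t\mu_i+\epsilon_{it},
\]
where $f_t$ is a row vector of $R$ factors. The ATT is $\beta_{0,n}=\sum_{t\in\mathcal T_1}\beta_t/T_1$. A vector $Z_t$ of $Q-1$ instruments is observed before treatment. The dimensions $R$ and $Q$ are fixed, and everything else may depend on $n$. We write $\|\cdot\|$ for the Euclidean norm, $\Delta^J$ for the unit simplex, and wpa1 for ``with probability approaching one.'' The letters $c$ and $C$ denote positive constants that do not depend on $n$.

For a time series $y$, let
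\[
\mathcal A[y]=\begin{pmatrix}\sum_{t\in\mathcal T_0}Z_ty_t/T_0\\ \sum_{t\in\mathcal T_1}y_t/T_1\end{pmatrix},
\qquad X_i=\mathcal A[Y_i],\quad \hat\Pi=\mathcal A[f],\quad \xi_i=\sqrt n\,\mathcal A[\epsilon_i].
\]
The superscript $pre$ selects the first $Q-1$ rows, and the subscript $\cJ$ collects the controls as columns of a matrix. Given a penalty $\Psi(\delta)=\sum_j\psi(\delta_j)$ and a tolerance $\lambda$, the weights are
\begin{equation}\label{eq:weights}
\hat\delta=\argmin_{\delta\in\Delta^J}\Psi(\delta)\quad\text{s.t.}\quad\|X_0^{pre}-X_{\cJ}^{pre}\delta\|_\infty\le\lambda .
\end{equation}
We call the constraint in \eqref{eq:weights} the balance constraint. If no feasible point has finite penalty, $\hat\delta$ is set to equal weights. Given $\hat\eta\in\mathbb R^Q$ with $\hat\eta_Q=1$, the Orthogonalized SCE is $\tilde\beta=\hat\eta'(X_0-X_\cJ\hat\delta)$. Its error is
\begin{equation}\label{eq:decomp}
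\sqrt n(\tilde\beta-\beta_{0,n})=\sqrt n\,\hat\eta'\hat\Pi(\mu_0-\mu_\cJ\hat\delta)+\hat\eta'(\xi_0-\xi_\cJ\hat\delta).
\end{equation}

Call a nonnegative random array $(z_j)_{j\in\cJ}$ \emph{light} if, for some $c>0$, $\sum_jw_je^{cz_j}=O_p(1)$ for every nonrandom sequence $w\in\Delta^J$. This holds if $\max_jE[e^{cz_j}1_{E_n}]\le C$ for some events $E_n$ that occur wpa1, whatever the dependence across $j$. Sums of light arrays are light, and so is an array whose entries all equal one $O_p(1)$ variable. Taking equal weights shows that a light array has $\max_jz_j=O_p(\log J)$.

\head{Assumption 2.1} For a given sequence $r=r_n\in[0,1]$:
\begin{enumerate}
\item The loadings are nonrandom, $\max_i\|\mu_i\|\le C$, and $\max_{j\in\cJ}|v'\mu_j|\ge c\|v\|$ for all $v\in\mathbb R^R$.
\item The convex hull of $\mu_1,\dots,\mu_J$ contains $\mu_0$, and it contains every point of their affine hull within distance $r$ of $\mu_0$.
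\item $\hat\Pi=\Pi+O_p(n^{-1/2})$, where $\Pi$ is nonrandom and bounded and $\|\Pi^{pre}v\|\ge c\|v\|$ for all $v\in\mathbb R^R$.
\item $\xi_0=O_p(1)$ and the array $(\|\xi_j\|)_{j\in\cJ}$ is light.
\end{enumerate}

Parts 1 and 3 say that no factor is weak and that the instruments are relevant. With $r=0$, part 2 says only that the identified set $D_{0,n}=\{\delta\in\Delta^J:\mu_\cJ\delta=\mu_0\}$ is nonempty. Part 4 is somewhat stronger than the bound $\max_j\|\xi_j\|=O_p(\log J)$ in Fry (2025).

Let $\eta_0$ be the shortest vector with last coordinate one and $\Pi'\eta_0=0$. It exists and is bounded by part 3. We call $\hat\eta$ \emph{admissible} if
\[
\hat\eta_Q=1,\qquad \hat\eta-\eta_0=o_p(1),\qquad \sqrt n\,\lambda\,\|\Pi'\hat\eta\|=o_p(1).
\]
The last requirement is the usual product-rate condition for orthogonal moments. Fry's estimator is
\begin{equation}\label{eq:etaF}
\hat\eta=\argmin_{\eta:\,\eta_Q=1}\|\eta\|^2\quad\text{s.t.}\quad\max_{j\in\cJ}|\eta'X_j|\le\lambda_\eta .
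\end{equation}
Its rate deteriorates with $J$, so for very large $J$ we use a second estimator. Let $v_1,\dots,v_n$ be nonrandom unit vectors in $\mathbb R^Q$ whose empirical distribution converges weakly to the uniform distribution on the sphere. With $\tau=(\sqrt n\log J)^{1/2}$, set
\begin{equation}\label{eq:etaS}
\bar X(v)=\frac{\sum_{j\in\cJ}X_je^{\tau v'X_j}}{\sum_{j\in\cJ}e^{\tau v'X_j}},
\qquad
\hat\eta=\argmin_{\eta:\,\eta_Q=1}\ \|\eta\|^2+\frac1{\sqrt n}\sum_{l=1}^n\big(\eta'\bar X(v_l)\big)^2 .
\end{equation}

\head{Lemma 2.1 (Admissible Orthogonalization)} Suppose Assumption 2.1 holds and $\lambda\to0$.
\begin{enumerate}
\item The estimator \eqref{eq:etaF} is admissible if $\lambda_\eta\to0$, $\log J=o(\sqrt n\lambda_\eta)$ and $\sqrt n\lambda\lambda_\eta\to0$.
\item If $\log J=o(\sqrt n)$, the estimator \eqref{eq:etaS} satisfies $\hat\eta-\eta_0=O_p(n^{-1/2})$ and is admissible.
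\end{enumerate}

Admissibility will make the first term of \eqref{eq:decomp} negligible. The rest of the paper concerns the second term.

\subsection{Gaussian Example}

All of our negative results hold in the following model. Let $T_0=T_1=n$, $Z_t=f_t=1$ and $\beta_t=0$, and let the $\epsilon_{it}$ be independent standard normal variables. Let $\cG(r)$ be the set of such designs whose loadings satisfy
\[
\max_i|\mu_i|\le10,\qquad \max_{j\in\cJ}\mu_j\ge\tfrac12,\qquad \min_{j\in\cJ}\mu_j+r\le\mu_0\le\max_{j\in\cJ}\mu_j-r .
\]
Every sequence of designs in $\cG(r)$ satisfies Assumption 2.1, with $\Pi=(1,1)'$ and $\eta_0=(-1,1)'$. We say that the estimator is \emph{median biased on} $\cG(r)$ if, along some sequence of designs in $\cG(r)$,
\[
\limsup_{n\to\infty}P(\tilde\beta>\beta_{0,n})>\tfrac12 .
\]
In that case $\tilde\beta-\beta_{0,n}$, divided by any positive standard error, cannot converge to a centered normal or $t$ distribution along that sequence.

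\section{Penalized Estimation of the Weights}\label{s:pen}

\subsection{A Necessary and Sufficient Condition}

The function $\psi$ may depend on $n$. It is extended to zero by its limit, which may be $+\infty$.

\head{Assumption 3.1} The function $\psi$ is twice continuously differentiable on $(0,1]$, the function $h(x)=x\psi''(x)$ is positive, and for a fixed $\kappa\ge1$,
\[
x/y\le h(y)/h(x)\le(y/x)^\kappa\qquad\text{for all }0<x\le y\le1 .
\]

\head{Assumption 3.2} The tolerance is nonrandom, $\lambda\to0$, and $\log J=o(\sqrt n\lambda)$.

\medskip
Assumption 3.1 is preserved under positive linear combinations. It covers the Cressie--Read penalties $\psi''(x)=x^{\gamma-2}$ with $\gamma\ge0$, which include empirical likelihood ($\gamma=0$), entropy ($\gamma=1$) and ridge ($\gamma=2$). Assumption 3.2 covers Fry's choice $\lambda\asymp\log J\log n/\sqrt n$ whenever this tends to zero.

The index \eqref{eq:index} can be written as
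\[
\cI_J(\psi)=\frac{\Gamma}{m},\qquad \Gamma=\int_{1/J}^1h(x)\frac{dx}{x},\qquad m=\min_{1/J\le x\le1}h(x).
\]
Hence $\cI_J(\psi)\ge\log J$. Equality holds exactly when $h$ is constant on $[1/J,1]$, that is, when $\psi$ is a positive multiple of $x\log x$ plus an affine function on that interval. Define
\[
\rho_n=\frac{\cI_J(\psi)}{\sqrt n\,(\lambda+r)} .
\]
A heuristic explains this ratio. The Lagrange multiplier $\nu$ of the balance constraint can be of order $\Gamma/(\lambda+r)$. A shock of size $n^{-1/2}$ to control $j$ moves its weight by about $\nu n^{-1/2}/\psi''(\delta_j)$. The covariance between weights and normalized shocks is then about $\nu n^{-1/2}\sum_j\delta_j/h(\delta_j)$, which can be of order $\rho_n$.

We compare $\hat\delta$ with the solution of the population program that has the same tolerance:
\[
\delta^*=\argmin_{\delta\in\Delta^J}\Psi(\delta)\quad\text{s.t.}\quad\|\Pi^{pre}(\mu_0-\mu_\cJ\delta)\|_\infty\le\lambda .
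\]
This vector need not be close to $D_{0,n}$. For normality it is enough that it is nonrandom and matches the loadings to order $\lambda$.

\head{Lemma 3.1 (Stability of the Weights)} Under Assumptions 2.1, 3.1 and 3.2, $\hat\delta$ satisfies the balance constraint wpa1 and $\|\mu_0-\mu_\cJ\hat\delta\|=O_p(\lambda)$. If also $\rho_n\to0$, then for every light array $z$,
\[
\sum_{j\in\cJ}|\hat\delta_j-\delta_j^*|\,z_j=O_p\big(\rho_n^{1/(\kappa+2)}\big).
\]

The array $z$ may depend on the same data as $\hat\delta$. The lemma therefore bounds $\xi_\cJ(\hat\delta-\delta^*)$ directly. A bound through $\|\hat\delta-\delta^*\|_1\max_j\|\xi_j\|$ would lose a power of $\log J$ and miss the threshold in our main result.

\head{Proposition 3.1 (Characterization of Valid Penalties)} Suppose Assumptions 3.1 and 3.2 hold.
\begin{enumerate}
\item If $\rho_n\to0$, then under Assumption 2.1, for every admissible $\hat\eta$,
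\begin{equation}\label{eq:linear}
\sqrt n(\tilde\beta-\beta_{0,n})=\eta_0'(\xi_0-\xi_\cJ\delta^*)+o_p(1).
\end{equation}
\item If $\rho_n\not\to0$, the estimator is median biased on $\cG(r)$. This holds for every $\hat\eta$ that is admissible along all sequences in $\cG(r)$, including $\hat\eta=\eta_0$.
\end{enumerate}

The leading term in \eqref{eq:linear} consists of normalized time averages with nonrandom coefficients, so ordinary central limit theorems apply to it. On $\cG(r)$ it is exactly $N(0,2+2\|\delta^*\|^2)$. Table \ref{tab} evaluates the condition. Ridge and empirical likelihood require $J=o(\sqrt n)$ for every tolerance in Assumption 3.2, even when the treated unit is well inside the hull.

\begin{table}[ht]
\centering
\caption{The condition $\rho_n\to0$ when $\lambda=\log J\log n/\sqrt n\to0$}\label{tab}
\medskip
\small
\begin{tabular}{llll}
\toprule
Penalty & $\cI_J(\psi)$ & $r=0$ & Fixed $r>0$\\
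\midrule
Ridge & $J-1$ & $J=o(\log n\log\log n)$ & $J=o(\sqrt n)$\\
Empirical likelihood & $J-1$ & $J=o(\log n\log\log n)$ & $J=o(\sqrt n)$\\
Power, $a=|\gamma-1|>0$ & $(J^a-1)/a$ & $J^a=o(\log n\log\log n)$ & $J^a=o(\sqrt n)$\\
Entropy & $\log J$ & always holds & always holds\\
\bottomrule
\end{tabular}
\end{table}

\subsection{A Lower Bound for Arbitrary Weights}

Entropy satisfies $\rho_n\to0$ whenever Assumption 3.2 holds. One might hope to go further with a non-separable or data-dependent penalty, or with weights that minimize no penalty. The next result covers all of these.

\head{Proposition 3.2 (Optimality of Entropy)} Let $\lambda\to0$ be nonrandom, and suppose that $\log J/(\sqrt n(\lambda+r))\not\to0$. Let $\hat\delta\in\Delta^J$ be any function of the pre-treatment data and of independent randomization. Suppose that, along every sequence in $\cG(r)$, $\hat\delta$ satisfies the balance constraint wpa1 and $\hat\eta$ is admissible. Then the estimator is median biased on $\cG(r)$.

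\medskip
Thus $\log J=o(\sqrt n)$ is necessary at every depth. By Lemma 2.1 and Proposition 3.1, it is also sufficient for entropy weights with a suitable tolerance. When $r=0$, entropy works for exactly those pairs $(J,\lambda)$ with $\lambda\to0$ for which any weights work. In particular, a tolerance of the customary order $\sqrt{\log J/n}$ is then too small, even with Gaussian shocks.

\section{Variance Estimation and Inference}\label{s:inf}

Fry (2025) studentizes $\tilde\beta$ with an orthonormal series estimator, following Sun (2013). Fix $K\ge1$ and continuously differentiable orthonormal functions $\phi_1,\dots,\phi_K$ on $[0,1]$ that integrate to zero. Number the periods within block $b\in\{0,1\}$ from $1$ to $T_b$. Define $\mathcal A^{(k)}$ like $\mathcal A$, but with $y_t$ multiplied by $\phi_k(t/T_b)-\sum_{s=1}^{T_b}\phi_k(s/T_b)/T_b$. Define $X_i^{(k)}$, $\hat\Pi^{(k)}$ and $\xi_i^{(k)}$ accordingly, and let $\xi_i^{(0)}=\xi_i$. The statistic is
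\[
t_n=\frac{\sqrt n(\tilde\beta-\beta_{0,n})}{\hat V^{1/2}},\qquad
\hat V=\frac nK\sum_{k=1}^K\Big(\hat\eta'\big(X_0^{(k)}-X_\cJ^{(k)}\hat\delta\big)\Big)^2 .
\]

\head{Assumption 4.1}
\begin{enumerate}
\item The effect $\beta_t$ is constant over time. For $k=1,\dots,K$, $\hat\Pi^{(k)}=O_p(n^{-1/2})$ and the $\xi_i^{(k)}$ satisfy Assumption 2.1.4.
\item For some nonrandom $V_n\ge c$, the vector $V_n^{-1/2}\big(\eta_0'(\xi_0^{(k)}-\xi_\cJ^{(k)}\delta^*)\big)_{k=0}^K$ converges in distribution to $N(0,I_{K+1})$.
\end{enumerate}

Part 2 is the usual fixed-smoothing central limit theorem at one nonrandom weight vector, and it permits serial dependence. For a simple sufficient condition, let the data be independent over time and identically distributed within each block. Let $f_t$ and $Z_tf_t$ have bounded second moments, and let $\epsilon_{it}$ and $Z_t\epsilon_{it}$ be centered and uniformly sub-exponential. The stochastic bounds in Assumptions 2.1 and 4.1 then hold. Part 2 follows from Lyapunov's theorem if the variance of the leading term in \eqref{eq:linear} is bounded away from zero.

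\head{Proposition 4.1 (Fixed-Smoothing Inference)} Suppose Assumptions 2.1, 3.1, 3.2 and 4.1 hold, $\rho_n\to0$, and $\hat\eta$ is admissible. Then $t_n\overset{d}{\to}t_K$.

\medskip
The case for ridge is its variance. If $\xi_0,\dots,\xi_J$ are uncorrelated with common covariance matrix $\Omega$, then $\eta_0'(\xi_0-\xi_\cJ\delta)$ has variance $\eta_0'\Omega\eta_0(1+\|\delta\|^2)$. This advantage can be kept.

\head{Corollary 4.1} Suppose Assumptions 2.1 (with $r=0$), 3.2 and 4.1 hold and $\hat\eta$ is admissible. Let
\begin{equation}\label{eq:mix}
\psi(x)=x^2+\frac{\omega}{\log J}\,x\log x,\qquad\text{where }\omega\to0\text{ and }\frac{\omega\sqrt n\lambda}{\log J}\to\infty .
\end{equation}
Then $t_n\overset{d}{\to}t_K$ and $\|\delta^*\|^2\le\min_{\delta\in D_{0,n}}\|\delta\|^2+\omega$.

\medskip
Suitable $\lambda$, $\omega$ and $\hat\eta$ exist whenever $\log J=o(\sqrt n)$. One can also keep Fry's estimator \eqref{eq:etaF} and his tolerances $\lambda=\lambda_\eta=\log J\log n/\sqrt n$, and set $\omega=(\log n)^{-1/2}$. The growth condition is then $(\log J\log n)^2=o(\sqrt n)$. The corresponding condition in Fry (2025) is $s(\log J\log n)^3=o(\sqrt n)$, where $s$ is the number of nonzero target weights.

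\subsection{Gaussian Example Continued}

The entropy term in \eqref{eq:mix} cannot be dropped, even when $s=1$ and the loadings do not depend on $n$.

\head{Proposition 4.2 (Failure of Ridge under Sparsity)} In the Gaussian example, let $J=n$, $\mu_0=1$ and
\[
\mu_j=1-2(\log j)^2/\sqrt j\qquad(j\ge1).
\]
Use $\psi(x)=x^2$, the estimator \eqref{eq:etaF}, and $\lambda=\lambda_\eta=\log J\log n/\sqrt n$. Then
\[
\frac{\sqrt n(\tilde\beta-\beta_{0,n})}{\sqrt{\log n}}\overset{p}{\to}\frac1{\sqrt2}\qquad\text{and}\qquad t_n\overset{p}{\to}\infty .
\]

Here $D_{0,n}$ consists of the single vector that puts all weight on the first control. The loadings are bounded, the factor is strong and the shocks are independent Gaussian. Conditions 1--3 of Fry (2025) therefore hold with $s=1$, as do the tuning requirements of his Corollary 4.1, which asserts a $t_K$ limit. That corollary needs a further hypothesis. The step that fails is the verification of the error bound in his Assumption 3.1.4. Putting all weight on control $J$ violates the population moments by only $2\lambda$, yet this vector is at distance $\sqrt2$ from $D_{0,n}$. The example does not contradict his high-level results, which assume this bound or the convergence of the weights. With the penalty \eqref{eq:mix}, the same example gives $t_n\overset{d}{\to}t_K$.

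\section{Scope and Connection to Existing Methods}\label{s:conn}

The negative results are worst-case statements over loadings, and ridge can work for particular configurations. The designs in the proof of Proposition 3.1 are simple, however. The controls have at most three distinct loadings, and the synthetic control must combine a small group of controls with a larger pool. Liao, Shi and Zheng (2025) exclude such designs by requiring groups of comparable size. All our results are asymptotic, and they do not say how to choose $\lambda$ and $\omega$ in a given sample.

Proposition 3.2 concerns estimators whose weights use only pre-treatment data and balance the same moments that enter the correction term. It does not cover cross-fitting, as in Chernozhukov, W\"uthrich and Zhu (2018). Corollary 4.1 shows that splitting the pre-treatment sample is unnecessary when $\log J=o(\sqrt n)$.

The same family of penalties appears in generalized empirical likelihood. There, empirical likelihood has favorable higher-order bias under correct specification (Newey and Smith, 2004), while entropy is more robust to misspecification (Schennach, 2007). Our ranking agrees with the second comparison. As under misspecification, equal weights do not satisfy the moment conditions, so the curvature of the penalty matters on all of $[1/J,1]$.

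\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Abadie, A., A. Diamond and J. Hainmueller (2010). Synthetic control methods for comparative case studies. \emph{Journal of the American Statistical Association} 105, 493--505.
\item Abadie, A. and J. Gardeazabal (2003). The economic costs of conflict: A case study of the Basque Country. \emph{American Economic Review} 93, 113--132.
\item Arkhangelsky, D., S. Athey, D. Hirshberg, G. Imbens and S. Wager (2021). Synthetic difference-in-differences. \emph{American Economic Review} 111, 4088--4118.
\item Arkhangelsky, D. and D. Hirshberg (2023). Large-sample properties of the synthetic control method under selection on unobservables. arXiv:2311.13575.
\item Beck, A. and M. Teboulle (2003). Mirror descent and nonlinear projected subgradient methods for convex optimization. \emph{Operations Research Letters} 31, 167--175.
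\item Bennett, A., N. Kallus, X. Mao, W. Newey, V. Syrgkanis and M. Uehara (2023). Inference on strongly identified functionals of weakly identified functions. arXiv:2208.08291.
\item Bolley, F. and C. Villani (2005). Weighted Csisz\'ar--Kullback--Pinsker inequalities and applications to transportation inequalities. \emph{Annales de la Facult\'e des Sciences de Toulouse} 14, 331--352.
\item Chen, Q., V. Syrgkanis and M. Austern (2022). Debiased machine learning without sample-splitting for stable estimators. \emph{Advances in Neural Information Processing Systems} 35.
\item Chernozhukov, V., K. W\"uthrich and Y. Zhu (2018). Practical and robust $t$-test based inference for synthetic control and related methods. arXiv:1812.10820.
\item Efron, B. (2011). Tweedie's formula and selection bias. \emph{Journal of the American Statistical Association} 106, 1602--1614.
\item Fry, J. (2025). Orthogonalized synthetic controls. arXiv:2507.00307.
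\item Hainmueller, J. (2012). Entropy balancing for causal effects. \emph{Political Analysis} 20, 25--46.
\item Hirshberg, D. (2021). Least squares with error in variables. arXiv:2104.08931.
\item Illenberger, N., D. Small and P. Shaw (2020). Impact of regression to the mean on the synthetic control method. \emph{Epidemiology} 31, 815--822.
\item Liao, C., Z. Shi and Y. Zheng (2025). A relaxation approach to synthetic control. arXiv:2508.01793.
\item Newey, W. and R. Smith (2004). Higher order properties of GMM and generalized empirical likelihood estimators. \emph{Econometrica} 72, 219--255.
\item Russo, D. and J. Zou (2016). Controlling bias in adaptive data analysis using information theory. \emph{Proceedings of AISTATS}.
\item Schennach, S. (2007). Point estimation with exponentially tilted empirical likelihood. \emph{Annals of Statistics} 35, 634--672.
\item Sun, Y. (2013). A heteroskedasticity and autocorrelation robust $F$ test using an orthonormal series variance estimator. \emph{Econometrics Journal} 16, 1--26.
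\item Zhang, J., W. Li, W. Miao and E. Tchetgen Tchetgen (2023). Proximal causal inference without uniqueness assumptions. \emph{Statistics and Probability Letters} 198.
\end{list}}

\section*{Appendix A}

Adding an affine function to $\psi$ changes neither the weights nor the index. Except in the proofs of Corollary 4.1 and Proposition 4.2, we normalize $\psi(1/J)=\psi'(1/J)=0$. Then $\psi\ge0$, $\psi'(1)=\Gamma$, and $\Psi(u)=0$ for $u=(1/J,\dots,1/J)'$.

In the Gaussian example we write
\[
\ell=\sqrt n\lambda,\qquad a_i=\sqrt n(\mu_i-1),\qquad \zeta_i=\xi_i^{pre},\qquad S_i=\sqrt n(X_i^{pre}-1)=a_i+\zeta_i .
\]
The $\zeta_i$ are independent standard normal. The vectors $S$ and $\zeta$ collect the coordinates $j\in\cJ$, and the balance constraint reads $|S_0-S'\delta|\le\ell$. Lemmas A1--A3 are at the end of the appendix.

\head{Proof of Lemma 2.1:} Let $\theta_j=\Pi\mu_j$ and $z_j=\sqrt n\|X_j-\theta_j\|$ for $j\in\cJ$. The array $z$ is light, so $\max_j\|X_j-\theta_j\|=O_p(\log J/\sqrt n)$.

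\emph{Part 1.} Wpa1, $\eta_0$ is feasible in \eqref{eq:etaF}, so $\|\hat\eta\|\le\|\eta_0\|$ and $\max_j|\hat\eta'\theta_j|\le2\lambda_\eta$. Assumption 2.1.1 gives $\|\Pi'\hat\eta\|\le C\lambda_\eta$, which yields the product-rate condition. By Assumption 2.1.3, the first $Q-1$ coordinates of $\hat\eta$ can be changed by at most $C\lambda_\eta$ to give a vector $\bar\eta$ with $\Pi'\bar\eta=0$. Since $\eta_0$ is the projection of the origin on an affine space containing $\bar\eta$, we have $\|\bar\eta-\eta_0\|^2=\|\bar\eta\|^2-\|\eta_0\|^2\le C\lambda_\eta$. Hence $\hat\eta-\eta_0=o_p(1)$.

\emph{Part 2.} Let $\varepsilon=\tau/\sqrt n=\log J/\tau$, which tends to zero. Let $p_j(v)\propto e^{\tau v'X_j}$ and $p_j^*(v)\propto e^{\tau v'\theta_j}$ be probability vectors, and put $\bar\theta(v)=\sum_jp_j(v)\theta_j$. Jensen's inequality gives $p_j\le p_j^*e^{\varepsilon z_j}\sum_ip_i^*e^{\varepsilon z_i}$, and then
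\[
n\|\bar X(v)-\bar\theta(v)\|^2\le\Big(\sum_jp_j(v)z_j\Big)^2\le\sum_jp_j^*(v)(1+z_j)^4e^{4\varepsilon z_j}.
\]
The weights $n^{-1}\sum_lp_j^*(v_l)$ are nonrandom, so lightness gives
\begin{equation}\label{eq:avg}
\frac1n\sum_l\|\bar X(v_l)-\bar\theta(v_l)\|^2=O_p(1/n).
\end{equation}

Let $L$ be the column space of $\Pi$, and choose $C_0\ge\max_j\|\theta_j\|$. By Assumption 2.1 there is $c_0>0$ such that every unit vector $v_0\in L$ satisfies $\max_jv_0'\theta_j\ge c_0$, after a change of sign if necessary. The entropy of $p(v)$ is at most $\log J$, so $v'\bar X(v)\ge\max_jv'X_j-\log J/\tau$. Hence $v'\bar\theta(v)\ge\max_jv'\theta_j-o_p(1)$, uniformly over unit vectors $v$. If $\|v-v_0\|\le c_0/(4C_0)$, it follows that $v_0'\bar\theta(v)\ge c_0/2-o_p(1)$. For large $n$, the fraction of the $v_l$ in this cap is bounded below uniformly in $v_0$, because each such cap contains one of finitely many fixed open caps. So wpa1 the matrix $\Sigma=n^{-1}\sum_l\bar\theta(v_l)\bar\theta(v_l)'$ has range $L$, and its $R$ nonzero eigenvalues exceed a positive constant.

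Let $\hat\Sigma=n^{-1}\sum_l\bar X(v_l)\bar X(v_l)'$, and let $P_\perp$ be the projection on $L^\perp$. By \eqref{eq:avg}, $\hat\Sigma-\Sigma=O_p(n^{-1/2})$ and $P_\perp\hat\Sigma P_\perp=O_p(1/n)$. By the Courant--Fischer theorem, the $R$ largest eigenvalues of $\hat\Sigma$ are bounded away from zero wpa1 and the others are $O_p(1/n)$. By the Davis--Kahan theorem, the spectral projection for the small eigenvalues is $P_\perp+O_p(n^{-1/2})$. Therefore
\[
F:=(I+\sqrt n\hat\Sigma)^{-1}=P_\perp+O_p(n^{-1/2}).
\]
With $e_Q$ the last coordinate vector, $\hat\eta=Fe_Q/(e_Q'Fe_Q)$ and $\eta_0=P_\perp e_Q/(e_Q'P_\perp e_Q)$. The result follows because $e_Q'P_\perp e_Q=\|\eta_0\|^{-2}\ge c$.

\head{Proof of Lemma 3.1:} For $w\in\Delta^J$, let
\[
b(w)=\|\Pi^{pre}(\mu_0-\mu_\cJ w)\|_\infty,\qquad \hat b(w)=\|X_0^{pre}-X_\cJ^{pre}w\|_\infty .
\]
Add $\sqrt n\|X_j^{pre}-\Pi^{pre}\mu_j\|+\sqrt n\|X_0^{pre}-\Pi^{pre}\mu_0\|$ to $z_j$. The array remains light, and now
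\begin{equation}\label{eq:bb}
|\hat b(w)-b(w)|\le z'w/\sqrt n\qquad\text{for all }w\in\Delta^J .
\end{equation}
We work on the event $\max_jz_j\le\sqrt n\lambda/2$, which occurs wpa1 by Assumption 3.2.

\emph{Step 1: optimality conditions.} Mixing an element of $D_{0,n}$ with a small multiple of $u$ gives a vector with positive coordinates that is strictly feasible in both programs. Each program therefore has a unique solution and a Lagrange multiplier. Call the multipliers $\nu^*,\hat\nu\ge0$. If $\psi'(0+)=-\infty$, the solutions have positive coordinates, since otherwise a small move toward this vector would lower $\Psi$. If not, $\psi$ is continuously differentiable on $[0,1]$. In either case $\nabla\Psi$ is finite at both solutions. Each solution minimizes its Lagrangian over $\Delta^J$. Moving toward any $w\in\Delta^J$, and using convexity of $b$ and $\hat b$ and complementary slackness, we obtain
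\begin{equation}\label{eq:vi}
\begin{aligned}
\nabla\Psi(\delta^*)'(w-\delta^*)+\nu^*\big(b(w)-\lambda\big)&\ge0,\\
\nabla\Psi(\hat\delta)'(w-\hat\delta)+\hat\nu\big(\hat b(w)-\lambda\big)&\ge0 .
\end{aligned}
\end{equation}

\emph{Step 2: the multipliers.} Let $\delta$ be either solution. Then $b(\delta)\le3\lambda/2$, so $\|\mu_0-\mu_\cJ\delta\|\le C_1\lambda$ for a constant $C_1\ge1$. This proves the first claim of the lemma. By Assumption 2.1.2, there is $w^\circ\in\Delta^J$ with
\[
\mu_\cJ w^\circ=\mu_0+\frac{r}{C_1\lambda}(\mu_0-\mu_\cJ\delta).
\]
Put $\pi=C_1\lambda/(C_1\lambda+r)$ and $w=(1-\pi)\delta+\pi w^\circ$. Then $\mu_\cJ w=\mu_0$, so $b(w)=0$ and $\hat b(w)\le\lambda/2$. By Lemma A1(a), $\nabla\Psi(\delta)'(w-\delta)\le3\pi\Gamma$. Substituting in \eqref{eq:vi} gives
\[
\max\{\nu^*,\hat\nu\}\le6\pi\Gamma/\lambda\le6C_1\Gamma/(\lambda+r).
\]
Now take $w=\hat\delta$ in the first line of \eqref{eq:vi} and $w=\delta^*$ in the second. Adding the two and using \eqref{eq:bb},
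\begin{equation}\label{eq:mono}
\big(\nabla\Psi(\hat\delta)-\nabla\Psi(\delta^*)\big)'(\hat\delta-\delta^*)\le6C_1m\rho_n\,z'(\hat\delta+\delta^*).
\end{equation}

\emph{Step 3: comparison with relative entropy.} Let $\varepsilon=\rho_n^{1/(\kappa+2)}\to0$. Set $p_j=\max\{\hat\delta_j,\varepsilon/J\}$ and $q_j=\max\{\delta_j^*,\varepsilon/J\}$, and define
\[
D=\sum_j(p_j-q_j)\log(p_j/q_j),\qquad A=\sum_j|p_j-q_j|z_j .
\]
Assumption 3.1 gives $h\ge m\varepsilon^\kappa$ on $[\varepsilon/J,1]$. If $p_j\ne q_j$, the interval between them lies inside the interval between $\hat\delta_j$ and $\delta_j^*$. So the left side of \eqref{eq:mono} is at least $m\varepsilon^\kappa D$, and
\[
D\le6C_1\varepsilon^2z'(p+q)\le6C_1\varepsilon^2(2z'q+A).
\]
For scalars $p,q>0$ and $y\ge0$,
\[
|p-q|\,y\le(p-q)\log(p/q)+qy^2e^y .
\]
Indeed, the first term suffices if $y\le|\log(p/q)|$, and otherwise $|p-q|\le q(e^y-1)\le qye^y$. Applying this with $y=\varepsilon z_j$ and summing,
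\[
A\le\frac D\varepsilon+\varepsilon\sum_jq_jz_j^2e^{\varepsilon z_j}\le6C_1\varepsilon A+\varepsilon\sum_jq_j\big(12C_1z_j+z_j^2e^{\varepsilon z_j}\big).
\]
The vector $q$ is nonrandom with total mass in $[1,2]$, so the last sum is $O_p(1)$. Hence $A=O_p(\varepsilon)$. Finally, $\sum_j|\hat\delta_j-\delta_j^*|z_j\le A+\varepsilon z'u=O_p(\varepsilon)$.

\head{Proof of Proposition 3.1:} \emph{Part 1.} By Lemma 3.1 and admissibility, the first term of \eqref{eq:decomp} is $(\sqrt n\|\Pi'\hat\eta\|+O_p(1))O_p(\lambda)=o_p(1)$. Lemma 3.1 with $z_j=\|\xi_j\|$ gives $\xi_\cJ(\hat\delta-\delta^*)=o_p(1)$. Lightness gives $\xi_0-\xi_\cJ\delta^*=O_p(1)$, so $\hat\eta$ can be replaced by $\eta_0$ in the second term.

\emph{Part 2.} We construct a prior to which Lemma A2 applies. Let $d=\sqrt n(\lambda+r)$. By Assumption 3.2, $d\to\infty$ and $\max_j|\zeta_j|=o_p(d)$. Pass to a subsequence on which $\rho_n=\Gamma/(md)\ge c$. Then $m=o(\Gamma)$. Also $J\to\infty$, because Assumption 3.1 implies $\Gamma/m\le J^\kappa\log J$.

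\emph{Step 1: the design.} Let $x_*$ minimize $h$ on $[1/J,1]$, and let $N=\lceil1/(2x_*)\rceil+1$. Then
\[
2\le N\le J/2+2,\qquad 1/2\le Nx_*\le5/2 .
\]
Along a further subsequence, one of two cases holds. In each we partition $\cJ$ into groups, one of which, $G_*$, has size $N$.
\begin{itemize}
\item Case I: $\psi'(x_*)\ge c\Gamma$. Then $Jx_*\to\infty$, since otherwise Lemma A1(b) would give $\psi'(x_*)=O(m)$ along a subsequence. Thus $N=o(J)$. Take $|G_1|=N$, $|G_2|=J-N$, $G_3=\emptyset$ and $G_*=G_1$.
\item Case II: $\psi'(x_*)=o(\Gamma)$. Take $|G_1|=1$, $|G_2|=N$, $|G_3|=J-N-1$ and $G_*=G_2$. For large $n$, $|G_3|\ge J/3$.
\end{itemize}
Draw independent normal variables $a_0,\alpha_1,\alpha_2,\alpha_3$, each with variance $d$. Let $a_0$ have mean $\ell-2d$ and let $\alpha_g$ have mean $-4(g-1)d$. Set $a_j=\alpha_g$ for $j\in G_g$. The mean of $a_0$ lies between those of $\alpha_1$ and $\alpha_2$, at distance at least $2d-\ell=d+\sqrt nr$ from each. So the design is in $\cG(r)$ wpa1. Moreover, uniformly over $g$ and $j\in G_g$,
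\begin{equation}\label{eq:levels}
S_j=-4(g-1)d+o_p(d),\qquad S_0-\ell=-2d+o_p(d).
\end{equation}
The inequalities in the rest of the proof hold wpa1.

Since $|G_1|=o(J)$, we have $S'u\le-4d+o_p(d)$, and Lemma A3 applies. Thus $\hat\delta$ is the unique minimizer of $\Psi$ subject to $S'\delta\ge S_0-\ell$, and this constraint binds. Below, ``feasible'' refers to this one-sided constraint. Let $M_g=\sum_{j\in G_g}\hat\delta_j$. By \eqref{eq:levels},
\begin{equation}\label{eq:masses}
M_2+2M_3=\tfrac12+o_p(1),\qquad M_1=\tfrac12+M_3+o_p(1).
\end{equation}
Let $\bar\delta$ be obtained by averaging $\hat\delta$ within groups, and define
\[
U=S'(\hat\delta-\bar\delta).
\]
By convexity, $\Psi(\bar\delta)\le\Psi(\hat\delta)$. If $U$ were negative, $\bar\delta$ would be feasible and different from $\hat\delta$, contradicting uniqueness. So $U\ge0$.

Let $\bar S_g$ and $\bar\zeta_g$ denote group averages. For $j\in G_g$, the deviations $\zeta_j-\bar\zeta_g=S_j-\bar S_g$ are observed, and they are independent of $(\alpha_g,\bar\zeta_g)$. Hence
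\[
E[\zeta_j\mid S_0,S]=S_j-\bar S_g+\frac{\bar S_g-E\alpha_g}{1+d|G_g|}.
\]
The last term is $O_p(d^{-1/2})$, as is $E[\zeta_0\mid S_0,S]$. The quantity $B$ in Lemma A2 is therefore $U+o_p(1)$. It remains to show that $U$ exceeds a positive constant with probability bounded away from zero.

\emph{Step 2: the group $G_*$ has mass at least $1/4$.} In Case I this follows from \eqref{eq:masses}. In Case II, let $w$ be constant within groups, with group masses $(0.6,\,0.39,\,0.01)$. Then $S'w=-1.64d+o_p(d)$, so $w$ is feasible. Convexity gives $\psi(y)\le(y-1/J)\psi'(y)$, so a group whose members each have weight $y$ contributes at most $|\psi'(y)|$ to $\Psi(w)$. By Lemma A1(b), $G_2$ contributes at most $\psi'(x_*)+Cm$ and $G_3$ at most $Ch(1/J)$. By Lemma A1(d), $h(1/J)\le C(m+\psi'(x_*))$. Both contributions are thus $o(\Gamma)$, and
\[
\psi(0.6)+(M_1-0.6)\psi'(0.6)\le\psi(M_1)\le\Psi(\hat\delta)\le\Psi(w)\le\psi(0.6)+o(\Gamma).
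\]
Lemma A1(c) gives $\psi'(0.6)\ge c\Gamma$, so $M_1\le0.6+o(1)$. By \eqref{eq:masses}, $M_3\le0.1+o_p(1)$ and $M_2\ge0.3-o_p(1)$.

\emph{Step 3: $\Psi(\hat\delta)\ge c\Gamma$.} By \eqref{eq:masses}, $M_1\ge0.4$. Put $y=0.2/|G_1|$, which exceeds $1/J$. By convexity and $\psi\ge0$,
\[
\Psi(\hat\delta)\ge|G_1|\,\psi(M_1/|G_1|)\ge(M_1-0.2)\,\psi'(y)\ge0.2\,\psi'(y).
\]
In Case I, $y\ge0.08x_*$ and $Jx_*\to\infty$. In Case II, $y=0.2$. In both cases Lemma A1(c) gives $\psi'(y)\ge c\Gamma$.

\emph{Step 4: tilting toward the shocks.} Let $\sigma_j=1$ for the $\lfloor N/2\rfloor$ members of $G_*$ with the largest $\zeta_j$, let $\sigma_j=-1$ for the $\lfloor N/2\rfloor$ with the smallest, and let $\sigma_j=0$ for all other controls. Put $H=\sigma'S/N=\sigma'\zeta/N$. Fix $\lfloor N/2\rfloor$ disjoint pairs $(i,j)$ in $G_*$. Then $H\ge N^{-1}\sum_{(i,j)}|\zeta_i-\zeta_j|$. This lower bound has mean at least $1/3$ and second moment at most $1/2$. The Paley--Zygmund inequality gives $P(H\ge1/6)\ge1/18$.

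For a constant $\varepsilon\in(0,1/2]$, let $\delta^\varepsilon=\bar\delta+\varepsilon\sigma/(4N)$. By Step 2, the coordinates of $\bar\delta$ and $\delta^\varepsilon$ in $G_*$ lie in $[1/(8N),9/(8N)]$, so $\delta^\varepsilon\in\Delta^J$. On this interval $\psi''\le CNm$, by Lemma A1(b). Since $\bar\delta$ is constant on $G_*$ and $\sum_j\sigma_j=0$, the linear term in Taylor's formula vanishes, and
\[
\Psi(\delta^\varepsilon)\le\Psi(\bar\delta)+C\varepsilon^2m\le\Psi(\hat\delta)+C\varepsilon^2m .
\]
Also $S'\delta^\varepsilon=S_0-\ell+\chi$, where $\chi=\varepsilon H/4-U$.

Suppose $\chi>0$. We use this slack to move toward equal weights. Let $\pi=\chi/(9d)$, which is less than one because $\chi\le\max_j|\zeta_j|$. By \eqref{eq:levels}, $S'(\delta^\varepsilon-u)\le9d$, so $(1-\pi)\delta^\varepsilon+\pi u$ is feasible. Optimality of $\hat\delta$ and $\Psi(u)=0$ give
\[
\Psi(\hat\delta)\le(1-\pi)\big(\Psi(\hat\delta)+C\varepsilon^2m\big).
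\]
Thus $\pi\Psi(\hat\delta)\le C\varepsilon^2m$. By Step 3, $\chi\le C\varepsilon^2md/\Gamma=C\varepsilon^2/\rho_n\le C_2\varepsilon^2$, where $C_2$ does not depend on $\varepsilon$. The same bound holds trivially if $\chi\le0$. Therefore
\[
U\ge\varepsilon H/4-C_2\varepsilon^2 .
\]
Taking $\varepsilon=\min\{1/2,\,1/(48C_2)\}$ gives $\liminf P(U\ge\varepsilon/48)\ge1/18$. By Lemma 3.1, $\hat\delta$ satisfies the balance constraint wpa1 along every sequence in $\cG(r)$. Lemma A2 completes the proof.

\head{Proof of Proposition 3.2:} Pass to a subsequence on which $\sqrt n(\lambda+r)\le C\log J$, and on which $J$ is constant or tends to infinity.

Suppose $J$ is constant. Take $\mu_1=1$, $\mu_0=1-r$ and $\mu_j=0$ for $j\ge2$. This design is in $\cG(r)$ for large $n$, and $S_1=\max_{j\in\cJ}S_j$ wpa1. The event $\zeta_0-\zeta_1>\sqrt n(\lambda+r)$ has probability bounded away from zero, and on it $S_0-S_1>\ell$. Then no weights satisfy the balance constraint, contrary to hypothesis.

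So $J\to\infty$. Let
\[
d=\max\big\{5\sqrt n(\lambda+r),\ \min\{\log J,\,n^{1/4}\}\big\}.
\]
Then $d\to\infty$, $d\le C\log J$ and $d\le(5+o(1))\sqrt n$. Draw $a_0\sim N(d,d)$ and $a_j\sim N(0,d^2/\log J)$ independently. We have $a_0/d\to1$, $\max_{j\in\cJ}a_j/d\to\sqrt2$ and $\min_{j\in\cJ}a_j/d\to-\sqrt2$ in probability. Since $\sqrt nr\le d/5$, the design is in $\cG(r)$ wpa1. The conditional means are
\[
E[\zeta_j\mid S_0,S]=\frac{S_j}{1+d^2/\log J},\qquad E[\zeta_0\mid S_0,S]=\frac{S_0-d}{1+d}=o_p(1).
\]
The balance constraint holds wpa1 along every sequence in $\cG(r)$, hence uniformly over $\cG(r)$, and hence under this prior. Thus $S'\hat\delta\ge S_0-\ell\ge d/2$ wpa1, and
\[
B\ge\frac{d/2}{1+d^2/\log J}-o_p(1)\ge\frac14\min\Big\{d,\ \frac{\log J}{d}\Big\}-o_p(1).
\]
The minimum is bounded away from zero, so Lemma A2 applies.

\head{Proof of Proposition 4.1:} The centered basis weights remove a constant treatment effect. So for $k\ge1$,
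\[
\sqrt n\,\hat\eta'\big(X_0^{(k)}-X_\cJ^{(k)}\hat\delta\big)=\sqrt n\,\hat\eta'\hat\Pi^{(k)}(\mu_0-\mu_\cJ\hat\delta)+\hat\eta'\big(\xi_0^{(k)}-\xi_\cJ^{(k)}\hat\delta\big).
\]
The first term is $O_p(\lambda)$. By Lemma 3.1 with $z_j=\|\xi_j^{(k)}\|$, the second is $\eta_0'(\xi_0^{(k)}-\xi_\cJ^{(k)}\delta^*)+o_p(1)$. Combine this with \eqref{eq:linear} and Assumption 4.1.2. By the continuous mapping theorem, $t_n$ converges in distribution to $W_0/(\sum_{k=1}^KW_k^2/K)^{1/2}$, where the $W_k$ are independent standard normal.

\head{Proof of Corollary 4.1:} Here $h(x)=2x+\omega/\log J$, so Assumption 3.1 holds with $\kappa=1$. Also $\Gamma\le2+\omega$ and $m\ge\omega/\log J$. Hence $\rho_n\le(1+2/\omega)\log J/(\sqrt n\lambda)\to0$, and Proposition 4.1 applies. On the simplex, $-\log J\le\sum_j\delta_j\log\delta_j\le0$. Every $\delta\in D_{0,n}$ is feasible in the population program, so $\|\delta^*\|^2-\omega\le\Psi(\delta^*)\le\Psi(\delta)\le\|\delta\|^2$.

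\head{Proof of Proposition 4.2:} Here $\ell=(\log n)^2$ and $a_0=a_1=0$. For large $n$, $a_j\le-2\ell$ for all $2\le j\le n$, and $a_j\ge-2\ell-1$ for $n-n/\ell^2\le j\le n$. For $j\ge2$, put $y_j=S_j+2\ell\le\zeta_j$. Let $\zeta_{\max}=\max_{j\ge2}\zeta_j=(1+o_p(1))\sqrt{2\log n}$.

Among the indices $j\ge n-n/\ell^2$, let $G$ contain the $\lceil\ell^2\rceil$ with the largest $\zeta_j$. For fixed $\gamma\in(0,1)$, the number of indices in this range with $\zeta_j>\sqrt{2\gamma\log n}$ is binomial with mean $n^{1-\gamma+o(1)}$. So the average $\bar y$ of $y_j$ over $G$ is $(1+o_p(1))\sqrt{2\log n}$.

Wpa1, Lemma A3 applies and $S'\hat\delta=S_0-\ell$, which forces $\hat\delta_1<1$. Consider any weight vector whose weighted average of the $y_j$ over $j\ge2$ equals $y$. It satisfies $S'\delta=S_0-\ell$ exactly when its first coordinate is
\[
w(y)=1-\frac{\ell+\zeta_1-\zeta_0}{2\ell+\zeta_1-y}.
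\]
Wpa1, $w$ is positive and decreasing on $(-\infty,\zeta_{\max}]$. Uniformly on $[\bar y-1,\zeta_{\max}]$, it equals $1/2+o_p(1)$ and has derivative $-(1+o_p(1))/(4\ell)$.

Let $\hat y=\sum_{j\ge2}\hat\delta_jy_j/(1-\hat\delta_1)$, so that $\hat\delta_1=w(\hat y)$. Compare $\hat\delta$ with the vector that puts $w(\bar y)$ on the first control and spreads the rest evenly over $G$. This gives
\[
w(\hat y)^2\le\|\hat\delta\|^2\le w(\bar y)^2+\ell^{-2}.
\]
But $w(\bar y-1)^2=w(\bar y)^2+(1+o_p(1))/(4\ell)$. Hence $\hat y>\bar y-1$ wpa1, and $\hat\delta_1\overset{p}{\to}1/2$. The weighted average of the $\zeta_j$ over $j\ge2$ lies between $\hat y$ and $\zeta_{\max}$. Therefore
\[
\zeta'\hat\delta=\big(\tfrac12+o_p(1)\big)\sqrt{2\log n}.
\]
By Lemma 2.1, $\hat\eta$ is admissible, so \eqref{eq:W} below holds. Its remaining terms are $O_p(1)$, because the post-treatment shocks are independent of $\hat\delta$. This proves the first claim.

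For $k\ge1$, $\hat\Pi^{(k)}=0$. The vectors $\xi_i^{(k)}$ are centered Gaussian with bounded variances, independent across $i$, and independent of the block means that determine $\hat\delta$. So $\hat V=O_p(1)$, which proves the second claim.

\head{Lemma A1 (Properties of the Penalty)} Suppose Assumption 3.1 holds, with $\psi$ normalized as above. Let $\theta\in(0,1)$ and $x,y\in(0,1]$. The constants below depend only on $\kappa$ and $\theta$.
\begin{itemize}
\item[(a)] $\nabla\Psi(\delta)'(w-\delta)\le3\Gamma$ for all $\delta,w\in\Delta^J$ such that $\nabla\Psi(\delta)$ is finite.
\item[(b)] If $\theta\le x/y\le1/\theta$, then $ch(y)\le h(x)\le Ch(y)$ and $|\psi'(x)-\psi'(y)|\le Ch(y)$.
\item[(c)] If $\theta y\ge2/J$, then $\psi'(\theta y)\ge c\psi'(y)$.
\item[(d)] If $y\ge1/J$, then $h(1/J)\le C(h(y)+\psi'(y))$.
\end{itemize}

\head{Proof:} (a) For $x\ge1/J$, Assumption 3.1 gives $h(x)\ge h(1/J)/(Jx)$. Integrating, $\Gamma\ge h(1/J)(1-1/J)\ge h(1/J)/2$. For $x\le1/J$, it gives $h(x)\le h(1/J)/(Jx)$, and integrating, $|\psi'(x)|\le h(1/J)/(Jx)$. So $-\delta_j\psi'(\delta_j)\le2\Gamma/J$ for every $j$. Also $\sum_jw_j\psi'(\delta_j)\le\psi'(1)=\Gamma$. Summing proves (a).

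(b) The first claim follows from Assumption 3.1, and the second from $\psi'(x)-\psi'(y)=\int_y^xh(s)\,ds/s$.

(c) Since $\psi'(\theta y/2)\ge0$, part (b) gives $\psi'(\theta y)\ge\int_{\theta y/2}^{\theta y}h(s)\,ds/s\ge ch(y)$. It also gives $\psi'(y)\le\psi'(\theta y)+Ch(y)$. Combining the two proves (c).

(d) If $y\le2/J$, use (b). Otherwise $\psi'(y)\ge\int_{1/J}^{2/J}h(s)\,ds/s\ge ch(1/J)$.

\head{Lemma A2 (From Conditional Bias to Median Bias)} Let $\hat\delta\in\Delta^J$ be a function of the pre-treatment data and of independent randomization. Suppose that, along every sequence in $\cG(r)$, it satisfies the balance constraint wpa1 and $\hat\eta$ is admissible. Along a subsequence, let $(a_0,\dots,a_J)$ be a Gaussian vector, independent of the shocks, such that the design is in $\cG(r)$ wpa1. Define
\[
B=\sum_{j\in\cJ}\hat\delta_jE[\zeta_j\mid S_0,S]-E[\zeta_0\mid S_0,S].
\]
If $B\ge-o_p(1)$ and $\liminf P(B\ge c)>0$ for some $c>0$, then the estimator is median biased on $\cG(r)$.

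\head{Proof:} In the Gaussian example, $\hat\eta-\eta_0=(\Pi'\hat\eta,\,0)'$. When the balance constraint holds, replacing $\hat\eta$ by $\eta_0$ changes $\tilde\beta$ by at most $\lambda|\Pi'\hat\eta|$. Writing $\xi_i^{post}$ for the second coordinate of $\xi_i$, we obtain
\begin{equation}\label{eq:W}
\sqrt n(\tilde\beta-\beta_{0,n})=W+o_p(1),\qquad W=\zeta'\hat\delta-\zeta_0+\xi_0^{post}-\xi_\cJ^{post}\hat\delta .
\end{equation}
This holds along every sequence in $\cG(r)$, hence uniformly over $\cG(r)$, and hence under the prior.

Condition on the pre-treatment data and the randomization. The deviations of each unit's outcomes from its pre-treatment mean are independent of all the $a_i$ and $\zeta_i$. So the conditional law of $(\zeta_0,\zeta)$ is its law given $(S_0,S)$, which is Gaussian with covariance matrix at most the identity. It follows that $W$ is conditionally normal with mean $B$ and variance $v^2\in[1,4]$. In particular $W$ has a bounded density. With $\Phi$ the standard normal distribution function,
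\[
P(\tilde\beta>\beta_{0,n})=E\,\Phi(B/v)+o(1)\ge\tfrac12+\big(\Phi(c/2)-\tfrac12\big)P(B\ge c)-o(1).
\]
The left side is an average over designs, and the designs outside $\cG(r)$ have vanishing prior probability. So for every large $n$ in the subsequence, some design in $\cG(r)$ has $P(\tilde\beta>\beta_{0,n})$ above $1/2$ by a fixed margin.

\head{Lemma A3 (One-Sided Balance)} In the Gaussian example, suppose Assumption 3.1 holds and $S'u<S_0-\ell<\max_{j\in\cJ}S_j$. Then the solution $\hat\delta$ of \eqref{eq:weights} is the unique minimizer of $\Psi$ over $\{\delta\in\Delta^J:S'\delta\ge S_0-\ell\}$, and $S'\hat\delta=S_0-\ell$.

\head{Proof:} The set contains a vector with positive coordinates, so $\Psi$ has a unique minimizer on it. If the constraint were slack there, convexity would make this point the minimizer over $\Delta^J$. That minimizer is $u$, which is not in the set. So the constraint binds. The point therefore satisfies the two-sided balance constraint and solves \eqref{eq:weights}.

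\end{document}
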